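# Quantified Threshold Objectives for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A synchronizing objective constrains the sequence of state distributions of a Markov decision process (MDP) by quantifying over a probability threshold. We study the logic in which such quantifiers may alternate. A sentence is a negation-free LTL formula over atoms "$T$ has probability at least $1-\varepsilon$" and "$T$ has probability at least $\gamma$". It is preceded, in any order, by quantifiers $\forall\varepsilon$, quantifiers $\exists\gamma$, and one existential quantifier over randomized perfect-information strategies.

We determine which orders are decidable on finite MDPs, both for arbitrary formulas and for prefix-independent ones. Every order is either in PSPACE or undecidable. In particular, Boolean combinations of prefix-independent LTL synchronizing objectives, negation included, are PSPACE-complete. In two-player games, one implication between two such objectives is already undecidable.

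## 1 Introduction

Once a strategy is fixed, a Markov decision process generates a sequence $X_0,X_1,\dots$ of distributions over its states. If the MDP models one member of a large population, then $X_n$ describes the whole population at step $n$. Doyen, Massart and Shirmohammadi [11] call the sequence strongly or weakly *synchronizing* if the lower or upper limit of $\max_\ell X_n(\ell)$ is $1$.

They observed that these objectives lie outside the existing specification languages. The framework of Korthikanti et al. [17] has finitely many fixed predicates on distributions, and the logic of Beauquier et al. [4] compares probabilities only with constants. Synchronization needs a quantifier over thresholds. This raises the question of how much threshold quantification a decidable logic can have. Finding useful decidable properties of distribution sequences is named as a goal in [13]. With fixed numerical thresholds, even Markov chains lead to the Skolem and Positivity problems, and the automated methods for temporal specifications are incomplete [1].

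Later work solved individual objectives. In [13], a set must have probability close to $1$ always, once, infinitely often, or from some point on. Doyen and van den Bogaard [14] treat the same four patterns when the probability must be bounded away from $0$. These results do not cover specifications that mix the two requirements, such as moving almost all of a population while keeping a fixed fraction of it at designated places. Mixed specifications also arise whenever one synchronizing objective is assumed and another is to be guaranteed.

We consider sentences such as
$$\exists\alpha\;\exists\gamma\;\forall\varepsilon.\ \ \Box\Diamond[T_1\ge 1-\varepsilon]\ \wedge\ \Diamond\Box\big([T_2\ge\gamma]\vee[T_3\ge 1-\varepsilon]\big),$$
where $\alpha$ ranges over randomized perfect-information strategies and the body is any negation-free LTL formula. The *type* of a sentence lists its quantifiers in order, with the letter $\alpha$ for the strategy quantifier. The sentence above has type $\alpha\exists\forall$. Our main result, Theorem 4, classifies all types.

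| Bodies | Undecidable if the type has a subsequence | All other types |
|---|---|---|
| arbitrary | $\alpha\forall$ or $\forall\exists\forall$ | in PSPACE |
| prefix-independent | $\alpha\forall\exists$ or $\forall\exists\forall$ | in PSPACE |

The decidable part contains a class of objectives that is closed under all Boolean operations and includes strong and weak synchronization (Corollary 2). Single synchronizing objectives are also decidable in two-player stochastic games [10], but we show that this Boolean class is not (Theorem 5).

The main difficulty is the alternation $\exists\gamma\,\forall\varepsilon$. A strategy can move the entire mass through forbidden states, an $\varepsilon$-fraction at a time. Meanwhile the lower bound $\gamma$ must hold over arbitrarily long periods, independently of $\varepsilon$. We capture this by a subset construction with two sets in each cell and an additional kind of edge for slow transfers.

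Several ingredients have predecessors. Our recurrent cycles refine the recurrent cyclic sets of [11], and counting steps modulo a period is used in [13]. Moving a population in small portions is the subject of the sequential flow problem [9]. Lemma 1 uses the idempotent method of topological dynamics [15]. It is related to the decomposition-separation theorem for inhomogeneous Markov chains, which was applied to probabilistic automata in [8]. Quantifiers over bounds with a fixed polarity appear in asymptotic MSO [6]. The reductions in Section 4 build on the restart construction of [12], and Section 5 adapts an argument from distributed synthesis [18, 5].

## 2 Definitions

**Markov decision processes.** An MDP $M=\langle L,\mu_0,\Sigma,\delta\rangle$ has finite sets $L$ of states and $\Sigma$ of actions, an initial distribution $\mu_0\in\mathcal D(L)$, and a transition function $\delta:L\times\Sigma\to\mathcal D(L)$. Let $\nu$ be its least positive transition probability. A *move* is a pair $e=(\ell,\sigma)$. We write $\mathrm{src}(e)=\ell$ and $\mathrm{Post}(e)=\mathrm{Supp}(\delta(\ell,\sigma))$, and extend both notations to sets of moves.

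**Strategies and outcome.** A strategy maps histories to distributions over actions. Its *outcome* is the sequence $X_0X_1\cdots$, where the *mass* $X_n(\ell)$ is the probability of being in $\ell$ at step $n$. The *flow* $F_n(e)$ is the probability of playing $e$ at step $n$.

The same flows result from playing, at step $n$, the *decision rule* $\xi_n(\ell)(\sigma)=F_n(\ell,\sigma)/X_n(\ell)$, defined arbitrarily where $X_n(\ell)=0$. This also holds if the original player uses private random choices. We may therefore use such choices to describe strategies, and outcomes are closed under convex combinations.

**Threshold objectives.** There are two kinds of variables, written $\varepsilon,\varepsilon',\dots$ and $\gamma,\gamma',\dots$, all ranging over $(0,1)$. For $T\subseteq L$, the atoms $[T\ge1-\varepsilon]$ and $[T\ge\gamma]$ hold at step $n$ if $X_n(T)$ satisfies the inequality. A *body* is built from atoms with $\wedge$, $\vee$ and the LTL operators next, until, release, $\Diamond$ and $\Box$. It is *prefix-independent* if its truth on a sequence of valuations of the atoms is unchanged by adding or deleting a finite prefix.

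A *sentence* is a body preceded by a quantifier $\forall\varepsilon$ for each variable of the first kind, $\exists\gamma$ for each variable of the second kind, and one quantifier $\exists\alpha$. The body is evaluated on the outcome of $\alpha$. The *type* of the sentence is the corresponding word over $\{\forall,\exists,\alpha\}$. A true body remains true when a variable decreases. Hence adjacent threshold quantifiers of the same kind can be merged.

**Example.** Let $L=\{1,2,3\}$, with initial state $1$. The player may move deterministically between $1$ and $2$ or between $2$ and $3$, and may wait in $1$ and in $3$. The sentence
$$\exists\alpha\,\forall\varepsilon.\ \Box\Diamond[\{1\}\ge1-\varepsilon]\wedge\Box\Diamond[\{3\}\ge1-\varepsilon]\wedge\Diamond\Box[\{1,3\}\ge1-\varepsilon]$$
is true. In the $k$-th phase, the player crosses to the other end at a time drawn uniformly from $k$ possibilities. No pure strategy works. The order of the thresholds also matters: the body $\Box\Diamond([\{1\}\ge1-\varepsilon]\wedge[\{3\}\ge\gamma])$ gives a true sentence of type $\forall\exists\alpha$ and a false one of type $\exists\forall\alpha$.

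**Shape automata.** A *shape automaton* $A$ is a finite directed graph with initial and accepting states, in which each state $q$ carries two sets $H(q),U(q)\subseteq L$. A distribution $X$ *fits $q$ at $(\gamma,\varepsilon)$* if
$$X(\ell)\ge\gamma\ \text{ for all }\ell\in H(q),\qquad X(U(q))\ge1-\varepsilon .$$
A *run* is an infinite path $q_0q_1\cdots$ from an initial state. It is accepting if it visits accepting states infinitely often. We say that $A$ *accepts an outcome at $(\gamma,\varepsilon)$* if, for some accepting run, every $X_n$ fits $q_n$ at $(\gamma,\varepsilon)$.

A body $\varphi(\gamma,\varepsilon)$ is translated as follows. Take its Büchi automaton [3] and let it guess sets $H,U$ at each step. It reads $[T\ge\gamma]$ as true if $T\cap H\neq\emptyset$, and $[T\ge1-\varepsilon]$ as true if $U\subseteq T$. Acceptance at $(\gamma,\varepsilon)$ implies $\varphi(\gamma,\varepsilon)$, because $\varphi$ has no negation. Conversely, $\varphi(\gamma,\varepsilon)$ implies acceptance at $(\gamma/|L|,|L|\varepsilon)$, with the guesses
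$$H=\{\ell: X_n(\ell)\ge\gamma/|L|\},\qquad U=\{\ell:X_n(\ell)>\varepsilon\}.$$
The factors $|L|$ disappear under the quantifiers. States of the automaton have polynomial size, and its edges can be recognized in polynomial time.

**Layers and end components.** Let $P=|L|!$. We take the products of $M$ and of $A$ with a step counter modulo $P$. The counter value of a state is its *layer*, and $H(q),U(q)$ are placed in the layer of $q$. This does not affect acceptance. Until the end of Section 3, $M$, $L$ and $A$ denote the layered objects.

An *end component* is a nonempty set $E$ of moves with $\mathrm{Post}(E)\subseteq\mathrm{src}(E)$ whose graph is strongly connected. A move is *internal* if it belongs to an end component. The state sets of the maximal end components are disjoint, and we call them *MECs*. Let $W(T)$ be the set of states from which some strategy reaches $T$ almost surely. A move $e$ is *$T$-safe* if $\mathrm{Post}(e)\subseteq W(T)$.

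**Proposition 1.**

1. *Under every strategy, almost surely all but finitely many moves are internal.*
2. *From every state of $W(T)$, a path of $T$-safe moves leads to $T$.*
3. *There is $c\in(0,\frac12]$ such that, for all $T$ and all $\ell\notin W(T)$, every strategy from $\ell$ avoids $T$ forever with probability at least $c$.*
4. *The internal moves are the copies of the internal moves of the original MDP. Every state of a MEC lies on a closed path of exactly $P$ internal moves.*

**Proof.** Items 1–3 are standard [2, 3]. For item 4, an end component projects to an end component of the original MDP. Conversely, the copies of an original end component form a closed set in which every edge lies on a cycle, so this set splits into end components. Finally, each state of an original end component lies on a simple cycle of it, whose length divides $P$. $\square$

**Subset construction with transfers.** A *loop at $q$* is a path $q_0\cdots q_d$ of $A$ with $d\geq1$ and $q_0=q_d=q$. Its length $d$ is a multiple of $P$.

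**Definition 1 (Tracks and cycles).** A *track* along a path $q_0\cdots q_d$ of $A$ is a sequence $S_0E_0S_1\cdots E_{d-1}S_d$ of sets of states and sets of moves with
$$\emptyset\ne S_i\subseteq U(q_i),\qquad \mathrm{src}(E_i)=S_i,\qquad \mathrm{Post}(E_i)\subseteq S_{i+1}.$$
It *connects* $\ell\in S_0$ to $\ell'\in S_i$ if some path from $\ell$ to $\ell'$ takes its successive moves in $E_0,\dots,E_{i-1}$. A track along a loop with $S_0=S_d=S$ is a *cycle on $S$*. The cycle is *recurrent* if $\mathrm{Post}(E_i)=S_{i+1}$ and $H(q_i)\subseteq S_i$ for all $i<d$, and connection from $S_0$ to $S_d$ is an equivalence relation on $S$.

To *follow* a cycle is to go around it repeatedly, choosing uniformly among the available moves of $E_i$. For a recurrent cycle, one lap defines a Markov chain on $S$ without transient states. This chain has a stationary distribution with support $S$, whose image after $i$ steps has support $S_i\supseteq H(q_i)$.

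**Definition 2 (The graph $\mathcal G$).** A *cell* is a triple $(q,B,S)$ with $B\neq\emptyset$ and $H(q)\subseteq B\subseteq S\subseteq U(q)$. It is *initial* if $q$ is initial and $B\subseteq\mathrm{Supp}(\mu_0)\subseteq S$. It is *accepting* if $q$ is. There are two kinds of edges.

- A *step* from $(q,B,S)$ to $(q',B',S')$ is given by an edge $q\to q'$ of $A$ and a set $E$ of moves with $\mathrm{src}(E)=S$, $\mathrm{Post}(E)\subseteq S'$ and $B'\subseteq\mathrm{Post}(E\cap(B\times\Sigma))$.
- A *transfer* from $(q,B,S)$ to $(q,B',S')$ is given by a loop at $q$ and, along it, cycles on $S$ and $S'$ and recurrent cycles on $B$ and $B'$. We require that $S\subseteq W(S')$, and that every state of $B'$ be reachable from $B$ by $S'$-safe moves.

A step is *internal* if all moves of $E$ are internal. A transfer is *internal* if its four cycles use only internal moves, every MEC meeting $S$ meets $S'$, and every MEC meeting $B'$ meets $B$.

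Intuitively, $S$ holds almost all the mass, and each state of $B$ holds an amount that does not vanish with $\varepsilon$. The paths from $S$ to $S'$ in a transfer ignore the automaton, because little mass will use them at any one time.

## 3 Threshold Objectives with One Alternation

We characterize the sentences of type $\exists\forall\alpha$ in the graph $\mathcal G$. We first show that recurrent cycles occur in every long enough part of an accepted outcome.

A *$(\gamma,\varepsilon)$-trajectory* is a finite or infinite sequence of triples $(q_n,X_n,\xi_n)$ such that the $q_n$ form a path of $A$, each $X_n$ fits $q_n$ at $(\gamma,\varepsilon)$, and the decision rule $\xi_n$ takes $X_n$ to $X_{n+1}$. Its flows are $F_n(\ell,\sigma)=X_n(\ell)\,\xi_n(\ell)(\sigma)$.

Fix $\gamma,\beta>0$ and $R\ge1$. A *station of strength $\theta$* in a trajectory consists of times $n_0<\dots<n_R$ with the same automaton state, and a track along $q_{n_0}\cdots q_{n_R}$, such that:

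- **(a)** every move of the track has flow greater than $\theta$ at its step;
- **(b)** on each interval $[n_i,n_{i+1}]$, the track is a recurrent cycle on the same set $\hat B$ with the same equivalence classes, called *blocks*;
- **(c)** $X_{n_i}(\hat B)>1-\beta$ for all $i$;
- **(d)** for $n_0\le n\le n_R$ and $\ell\in H(q_n)$, the track connects some block $C$ with $X_{n_0}(C)>\gamma/2$ to $\ell$ at step $n$.

**Lemma 1.** *For all $\gamma,\beta,R$ there is $K$ such that every $(\gamma,1/K)$-trajectory with $K$ terms contains a station of strength $1/K$.*

**Proof.** Suppose that there is a counterexample $w_K$ for every $K$. The triples range over a compact metric space. Let $\Omega$ be the set of infinite sequences each of whose finite prefixes is a limit of factors of the $w_K$, along some sequence $K\to\infty$. Then $\Omega$ is nonempty, compact and closed under the shift, and its elements are $(\gamma,0)$-trajectories. The inequalities in (a), (c) and (d) are strict, so no element of $\Omega$ contains a station of positive strength.

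By Birkhoff's recurrence theorem [15], a continuous self-map of a nonempty compact metric space has a recurrent point. So some $w\in\Omega$ is the limit of its own shifts by a sequence of times tending to infinity. Call these sequences *return sequences*. Shifts of $w$ are also recurrent. We may thus assume that $\hat B=\mathrm{Supp}(X_0)$ has maximal size among the supports occurring in $w$.

Let $D_{m,n}$ be the stochastic matrix induced by $\xi_m,\dots,\xi_{n-1}$ in $w$. The limits of $D_{0,n}$ along return sequences form a nonempty closed set of matrices. This set is closed under products. Indeed, suppose that $D_{0,n}\to D$ along a return sequence. For fixed $m$, the matrix $D_{0,n+m}$ tends to $DD_{0,m}$, and the shift of $w$ by $n+m$ tends to its shift by $m$. Now let $m$ range over a second return sequence and take a diagonal sequence.

Some sequence of powers of any stochastic matrix converges to an idempotent. Hence $D_{0,n}$ tends to an idempotent matrix $I$ along some return sequence, and $X_0I=X_0$. It follows that $\hat B$ is a union of recurrent classes of $I$. We take these as the blocks. By idempotence, the row of $I$ at a state of a block $C$ has support exactly $C$.

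Let $C_n$ be the set of states reachable from the block $C$ under $D_{0,n}$. For fixed $n$, these sets are pairwise disjoint. To see this, pass to a subsequence to write $I=D_{0,n}I'$ with $I'$ stochastic. The row of $I'$ at a state of $C_n$ must be supported in $C$.

Call an interval $[m,n]$ *full* if $q_m=q_n=q_0$ and $D_{m,n}$ is positive on $C\times C$ for every block $C$. For large $n$ in the return sequence of $I$, the interval $[0,n]$ is full, and any finitely many given full intervals remain full when translated by $n$. By induction, there are times $0=n_0<\dots<n_R$ whose consecutive intervals are full. Then $C\subseteq C_{n_i}$ for every block. The sets $C_{n_i}$ partition $\mathrm{Supp}(X_{n_i})$, which has at most $|\hat B|$ elements. Therefore $C_{n_i}=C$.

Consider the track formed by the supports of $X_n$ and $F_n$ for $n\le n_R$. We have just shown (b) and (c), and (a) holds for some $\theta>0$. A state of $H(q_n)$ lies in some $C_n$, and then $X_0(C)=X_n(C_n)\ge\gamma$, which gives (d). So $w$ contains a station, a contradiction. $\square$

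**Theorem 1.** *The following are equivalent.*

1. *There is $\gamma>0$ such that, for every $\varepsilon>0$, $A$ accepts some outcome of $M$ at $(\gamma,\varepsilon)$.*
2. *The graph $\mathcal G$ has a closed path of internal edges that is accessible from an initial cell and contains a transfer and an accepting cell.*
3. *Statement 1 holds with outcomes and runs that also satisfy $X_n(U(q_n))\to1$.*

**Proof.** Clearly 3 implies 1.

***Sufficient condition (2 implies 3).*** Call the closed path the *circuit*, and a path leading to it from an initial cell the *stem*. We build a strategy that goes through the stem and then repeats the circuit forever. A *constant* is a positive number that depends only on $M$ and these two paths.

On the circuit, every set $S$ is contained in the union of the MECs. Along an internal edge, the family of MECs meeting $S$ can only grow, and the family meeting $B$ can only shrink. So both families are the same at all cells of the circuit. Let $Z$ be the union of the first family. Backward induction along the stem gives $S\subseteq W(Z)$ for every cell of the two paths.

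*Trips.* Consider a transfer from $(q,B,S)$ to $(q,B',S')$. A *round* is one traversal of its loop. A *trip* starts in a state of $W(S')$ in the layer of $q$, and plays $S'$-safe moves uniformly at random. Such a move is always available, by Proposition 1(2) outside $S'$ and by the cycle on $S'$ inside it. For a transfer of the circuit, the trip uses only internal moves while in $Z$. These are safe because every MEC in $Z$ meets $S'$. Whenever the trip ends a round in $S'$, it stops with probability $1/2$.

If $\ell\in S'$ lies in a MEC, the internal moves of that MEC are safe. By Proposition 1(4), any path that a trip can take to $\ell$ can then be padded to last exactly $r$ rounds, for every large $r$. This has two consequences.

First, trips stop almost surely, because every trip can reach such a state $\ell$. On the circuit, it goes to $Z$ and then to $S'\subseteq Z$. On the stem, it goes to $S'$ and follows the cycle on $S'$, which eventually ends a lap in a MEC by Proposition 1(1). Let $z_i$ be the largest probability, over all transfers and starting states, that a trip lasts more than $i$ rounds. Trips are finite Markov chains, so $\Delta=\sum_{i\ge0}z_i$ is finite.

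Second, each $b\in B'$ lies in a MEC, since following the recurrent cycle from $b$ returns to $b$ infinitely often. So there are constants $r,\kappa$ with the following property.

> $(*)$ For every $b\in B'$, the trip from some state of $B$ stops in $b$ after exactly $r$ rounds with probability at least $\kappa$. On the circuit, this holds from every state in the same MEC and layer as $b$.

*The strategy.* A play is *punctual* or *late*, and is initially punctual. When the cell $(q,B,S)$ is reached, every punctual play will be in $S$. Let $m$ be the least probability, over $b\in B$, of being punctual and in $b$ at that time.

A step edge takes one time step, in which a punctual play chooses uniformly among the available moves of $E$.

The $k$-th transfer takes $2J$ rounds, numbered from $0$, where $J=J_k\ge4r$ is even. Let $\pi$ and $\pi'$ be stationary distributions with full support for the cycles on $B$ and $B'$. A punctual play behaves as follows.

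- It draws $j$ uniformly from $\{0,\dots,J-1\}$, independently of everything else.
- Until round $j$, it follows the cycle on $B$ or the cycle on $S$. The choice is randomized so that the plays choosing the cycle on $B$ have subdistribution $m\pi$.
- At the start of round $j$, it begins a trip.
- After the trip, it follows the cycle on $B'$ if it stopped in $B'$, and the cycle on $S'$ otherwise.

A play whose trip is unfinished at the end of the transfer is late. It is then in $W(S')\subseteq W(Z)$. It plays so as to reach $Z$ almost surely, and plays internal moves once there. At the start of each transfer of the circuit, every late play in $Z$ begins a trip. If that trip stops in time, the play becomes punctual and continues as above.

The run $q_0q_1\cdots$ follows the cells and repeats the loop $2J_k$ times during the $k$-th transfer. It is accepting.

*The sets $U(q_n)$.* A play outside $U(q_n)$ is late or on a trip. A play that enters the $k$-th transfer punctual is on a trip in round $i$ with probability at most $\sum_{j\le i}z_{i-j}/J_k\le\Delta/J_k$. Any trip is unfinished at the end with probability at most $z_{J_k}\le\Delta/J_k$.

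Choose the $J_k$ so that $\sum_k\Delta/J_k\le\varepsilon/2$. Then the probability of ever being late is at most $\varepsilon/2$, and $X_n(U(q_n))\ge1-\varepsilon$ for all $n$.

Once the circuit is entered, no play leaves a MEC of $Z$, and $X_n(Z)\to1$. The late mass at the end of a transfer of the circuit is at most $\Delta/J_k$ plus the mass outside $Z$ at its start. Hence $X_n(U(q_n))\to1$.

*The sets $H(q_n)$.* After a step edge, the new value of $m$ is at least $m\nu/|\Sigma|$. Now consider a transfer. At the start of a round $i<J/2$, the plays that remain on the cycle on $B$ have subdistribution at least $m\pi/2$.

Put $\kappa_1=\kappa\min_{b\in B}\pi(b)$. By $(*)$, the plays that depart in round $j$ put mass at least $\kappa_1m/J$ on every state of $B'$ at the start of round $j+r$. This dominates the stationary subdistribution $(\kappa_1m/J)\pi'$. At the start of any round $i\ge J/2$, and at the end of the transfer, at least $J/4$ values of $j$ have contributed. So the cycle on $B'$ then carries at least $\kappa_1m\pi'/4$.

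Thus, for a constant $\kappa_2$, every state of $H(q_n)$ has mass at least $\kappa_2m$ throughout the transfer, and the new value of $m$ is at least $\kappa_2m$. In particular, $m$ is at least a constant $m_0$ when the circuit is entered.

It remains to show that these losses do not accumulate on the circuit. Every MEC meeting $B$ keeps mass at least $m_0$ forever. We may assume $\varepsilon\le m_0$, so at least $m_0/2$ of this mass is punctual. By the second half of $(*)$, each departure round puts mass at least $\kappa m_0/(2J)$ on every state of $B'$. Hence after every transfer of the circuit, the cycle on $B'$ carries at least $\kappa m_0\pi'/8$, whatever the previous value of $m$. The circuit contains a transfer, so $m$ stays above a constant. This yields a bound $\gamma$ independent of $\varepsilon$.

***Necessary condition (1 implies 2).*** We may assume $\gamma<1$. From one outcome with very small $\varepsilon$ we extract an infinite path of $\mathcal G$.

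*Constants.* Let $s=|L|$, $a=|\Sigma|$ and $\rho=\nu/a$. Put $\beta=\gamma/2^{s+5}$ and $R=4^{s(2s+1)}+1$, and take $K$ from Lemma 1. Choose $\tau>0$ that is at most $\beta/(2Ksa)$ and at most every positive value of $\mu_0$. Define
$$\lambda_0=\tau\nu,\qquad\lambda_{j+1}=(c/s)\,\rho^{2K}\lambda_j ,$$
and fix $0<\varepsilon<\lambda_{2s+1}/a$. Note that $\varepsilon<\tau<1/K$. Fix a strategy, given by decision rules, and an accepting run that its outcome fits at $(\gamma,\varepsilon)$.

*Candidate tracks.* For $k\ge0$, $0\le j\le2s$, and $n\geq 0$ with $(k-1)K\le n<(k+1)K$, put $h=(c/s)\lambda_j\rho^{\,n-(k-1)K}$ and
$$S^{k,j}_n=\{\ell:X_n(\ell)\ge h\},\qquad E^{k,j}_n=\{e:\mathrm{src}(e)\in S^{k,j}_n,\ F_n(e)\ge h/a\}.$$
Every state of $S_n^{k,j}$ has a move in $E_n^{k,j}$, and the successors of these moves have mass at least $h\rho$. Also $\varepsilon<\lambda_{j+1}\le h\le c\lambda_j/s$. So for fixed $(k,j)$ these sets form a track along the run, with three properties.

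- **(T1)** The mass outside $S_n^{k,j}$ is less than $c\lambda_j$.
- **(T2)** Its states have mass at least $\lambda_{j+1}$, and its moves have flow greater than $\varepsilon$.
- **(T3)** It contains all states of mass at least $\lambda_0$ and all moves of flow at least $\tau$.

For $k\ge1$, the interval $[(k-1)K,kK)$ contains a station of strength $1/K$. Let $t_k^0$ be its first time and $\hat B_k$ the union of its blocks. By the choice of $R$, two of its other times $t_k<t'_k$ give the same tuple $(S^{k-1,j}_t,S^{k,j}_t)_{j\le 2s}$. We will insert a transfer at time $t_k$, with loop $u_k=q_{t_k}\cdots q_{t'_k}$. Put $t_0=0$.

By Proposition 1(1), there is $k^*\ge1$ such that the probability of playing a non-internal move at or after step $(k^*-1)K$ is less than $\varepsilon$. Put $o_k=0$ for $k<k^*$ and $o_k=(k^*-1)K$ for $k\ge k^*$. We call these two ranges of $k$ the two *eras*.

*The sets $S$.* Let $G_k^j$ be the set of states that are visited during $[o_k,t_k]$ with probability at least $\lambda_j$. It grows with $j$, and with $k$ inside an era. Put $j_0=0$ and
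$$j_k=\begin{cases}j_{k-1}&\text{if }G_k^{j_{k-1}+1}=G_k^{j_{k-1}},\\ j_{k-1}+1&\text{otherwise.}\end{cases}$$
Inside an era, $G_k^{j_k}$ never shrinks and gains a state at every increment. Hence $j_k\le2s$ for all $k$.

From time $t_{k-1}$ to time $t_k$ we use the track $(k-1,j_{k-1})$. Let
$$S_k^-=S_{t_k}^{k-1,j_{k-1}},\qquad S_k^+=S_{t_k}^{k,j_k}.$$
By the choice of $t_k$ and $t_k'$, both sets carry cycles along $u_k$. We claim that
$$S_k^-\subseteq G_k^{j_k}\subseteq W(S_k^+).\tag{1}$$
The first inclusion follows from (T2), because $G_k^{j_k}=G_k^{j_{k-1}+1}$ in both cases of the definition. For the second, suppose that $\ell\in G_k^{j_k}\setminus W(S_k^+)$. Apply Proposition 1(3) at the first visit to $\ell$ in $[o_k,t_k]$. It shows that the mass outside $S_k^+$ at time $t_k$ is at least $c\lambda_{j_k}$, contradicting (T1).

*The sets $B$.* Let $\Gamma_k$ be the set of moves that are played during $[o_k,t_k)$ with probability at least $\tau$. Their successors lie in $G_k^0$. By (1), all moves of $\Gamma_k$ are $S_k^+$-safe.

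Put $B_0^+=\mathrm{Supp}(\mu_0)$. For $k\ge1$, define the following sets in turn.

- $B_{k,t_{k-1}}=B_{k-1}^+$, and $B_{k,n+1}=\mathrm{Post}\{e:\mathrm{src}(e)\in B_{k,n},\ F_n(e)\ge\tau\}$ for $t_{k-1}\le n<t_k$.
- $B_k^-$ is the union of the blocks of the $k$-th station that meet $B_{k,t_k^0}$.
- $Y_k$ is the set of states reachable from $B_k^-$ by zero or more moves of $\Gamma_k$.
- $B_k^+=Y_k\cap\hat B_k$.

The moves of the station have flow greater than $\tau$, and between $t_k^0$ and $t_k$ they connect each state of a block to the whole block. Hence $B_k^-\subseteq B_{k,t_k}$, and $B_k^+$ is a union of blocks containing $B_k^-$.

We show that these sets never lose much mass. Put $y_0=1$ and $y_k=X_{t_k}(Y_k)$. By (c), $X_{t_k}(B_k^+)\ge y_k-\beta$, and this also holds for $k=0$. Between $t_{k-1}$ and $t_k$, the probability of playing a move whose flow at that step is less than $\tau$ is at most $2Ksa\tau\le\beta$. Using (c) once more for the second inequality, we get
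$$X_n(B_{k,n})\ge y_{k-1}-2\beta,\qquad X_{t_k^0}(B_k^-)\ge y_{k-1}-3\beta.\tag{2}$$

A play can leave $Y_k$ only by a move outside $\Gamma_k$. The probability of playing such a move during $[o_k,t_k)$ is at most $sa\tau\le\beta$. Therefore $y_k\ge X_n(Y_k)-\beta$ for every $n\in[o_k,t_k]$. This gives two bounds:

- $y_k\ge y_{k-1}-4\beta$ for all $k\geq1$, by (2);
- $y_k\ge y_{k'}-\beta$ whenever $1\le k'<k$ and $(o_{k'},Y_{k'})=(o_k,Y_k)$.

Let $i(k)\le2^{s+1}$ be the number of distinct pairs $(o_{k'},Y_{k'})$ with $1\le k'\le k$. By induction, $y_k\ge1-5\beta\,i(k)$, with an additional $+\beta$ if the pair at $k$ is new. For a new pair use the first bound. Otherwise use the second, with $k'$ the first occurrence of the pair.

By the choice of $\beta$, both masses in (2) are therefore at least $1-\gamma/2$. It follows that $B_{k,n}$ is nonempty and contains $H(q_n)$. It also follows that $B_k^-$ is nonempty and contains every block of mass greater than $\gamma/2$ at time $t_k^0$. Restrict the track of the station to the states connected from $B_k^-$, or from $B_k^+$. By (b) and (d), this gives recurrent cycles on $B_k^-$ and on $B_k^+$ along $u_k$.

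*The path.* The states of $B_{k,n}$ have mass at least $\lambda_0$ at time $n$, and so do those of $B_k^\pm$ at time $t_k$. By (T3), the triples
$$(q_n,\ B_{k,n},\ S_n^{k-1,j_{k-1}})\quad(t_{k-1}\le n<t_k),\qquad\text{followed by }(q_{t_k},B_k^-,S_k^-),$$
are cells joined by step edges. The last one has a transfer to $(q_{t_k},B_k^+,S_k^+)$. Indeed, we have found the four cycles, (1) gives $S_k^-\subseteq W(S_k^+)$, and every state of $B_k^+$ is reachable from $B_k^-$ by the safe moves of $\Gamma_k$. Concatenating over $k$ gives an infinite path from an initial cell, with infinitely many transfers and accepting cells.

For $k>k^*$ these edges are internal. The moves of the tracks, of the station and of $\Gamma_k$ are each played at or after step $o_k$ with probability greater than $\varepsilon$, so they are internal. In particular, every MEC meeting $B_k^+$ meets $B_k^-$. If a MEC meets $S_k^-$, then by (1) it is visited during $[o_k,t_k]$ with probability at least $\lambda_{j_k}$. Its mass at time $t_k$ is thus at least $\lambda_{j_k}-\varepsilon\ge c\lambda_{j_k}$, so it meets $S_k^+$ by (T1).

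Since $\mathcal G$ has finitely many cells, the infinite path contains the required closed path. $\square$

**Corollary 1.** *Suppose that the states of $A$ have polynomial size and that $A$ can be explored in polynomial space. Then the conditions of Theorem 1 can be decided in space polynomial in the size of the original, unlayered input.*

**Proof.** A layer number has polynomially many bits, and the sets of a cell lie in one layer. So cells have polynomial size. We guess the stem and the circuit edge by edge. Steps are checked directly. For a transfer, we guess the loop and the four cycles one position at a time, storing only their initial and current sets and their connection relations.

Given a cycle on $S'$, the remaining conditions on a transfer hold if and only if there is a set $E$ of moves such that:

- $S\cup\mathrm{Post}(E)\subseteq\mathrm{src}(E)$;
- $S'$ is reachable in $E$ from every state of $\mathrm{src}(E)$;
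- every state of $B'$ is reachable in $E$ from $B$.

In one direction, take all $S'$-safe moves. In the other, playing uniformly in $E$ reaches $S'$ almost surely, so $\mathrm{src}(E)\subseteq W(S')$ and the moves of $E$ are safe.

We guess $E$ one layer at a time, storing the connection relation from the layer of $q$ to the current layer. After $P$ layers, the reachability conditions can be read from the reflexive transitive closure of this relation. Internal moves are recognized by Proposition 1(4), and membership in a common MEC is reachability by internal moves. Savitch's theorem completes the proof. $\square$

## 4 Threshold Objectives with Arbitrary Prefixes

We first reduce two families of types to Theorem 1. We then show that all remaining types can express the value 1 problem for probabilistic automata.

**Theorem 2.** *The truth of a sentence in a given MDP is decidable in PSPACE in each of the following cases.*

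1. *The type belongs to $\exists^*\forall^*\exists^*\alpha\exists^*$.*
2. *The body is prefix-independent, and the type belongs to $\exists^*\forall^*$ once $\alpha$ is deleted. Here the position of $\alpha$ does not affect the truth of the sentence.*

*In both cases, the answer depends only on the supports of $\mu_0$ and $\delta$.*

**Proof.** *Case 1.* After merging quantifiers and adding unused ones, the prefix is $\exists\gamma\,\forall\varepsilon\,\exists\gamma'\,\exists\alpha$. Translate the body as in Section 2, into an automaton $A$ whose states carry a third set $H'(q)$ of states required to have mass at least $\gamma'$. We work in the layered MDP.

Let $V_n$ be the set of states reachable from $\mathrm{Supp}(\mu_0)$ in exactly $n$ steps. Let $A'$ be the shape automaton whose accepting runs correspond to the accepting runs of $A$ such that:

- $H'(q_n)\subseteq V_n$ for all $n$;
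- $H'(q_n)$ is contained in the union of the MECs for all large $n$.

It stores $V_n$ and one flag in addition to the state of $A$, and it keeps the labels $H$ and $U$. We show that the sentence is equivalent to statement 1 of Theorem 1 for $A'$.

If an outcome fits a run of $A$ at $(\gamma,\varepsilon,\gamma')$, then the run has both properties. The second holds because the mass outside the MECs tends to $0$.

For the converse, consider for each reachable MEC $C$ the strategy that plays uniformly until it enters $C$, and then plays internal moves uniformly. Observed every $P$ steps, the chain on each layer of $C$ is irreducible, and it is aperiodic by Proposition 1(4). So the states of $C$ in the current layer have mass bounded away from $0$ for large $n$. Average these strategies together with the uniform strategy. The resulting outcome $X^*$ has $\mathrm{Supp}(X_n^*)=V_n$. Moreover, $X_n^*(\ell)$ is bounded away from $0$ over all $n$ and all $\ell\in V_n$ that lie in a MEC.

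Now let $A'$ accept $X$ at $(\gamma,\varepsilon)$ with $\varepsilon<1/2$. By the two properties of the run, $A$ accepts the outcome $(1-\varepsilon)X+\varepsilon X^*$ at $(\gamma/2,2\varepsilon,\gamma')$ for some $\gamma'>0$. This proves the equivalence, and Corollary 1 applies.

*Case 2.* Moving $\exists\alpha$ to the left can only strengthen a sentence. It therefore suffices to show that $\exists\gamma\forall\varepsilon\exists\alpha.\varphi$ implies $\exists\alpha\exists\gamma\forall\varepsilon.\varphi$.

Take one outcome and run as in statement 3 of Theorem 1. For every $\varepsilon$, the distribution $X_n$ fits $q_n$ at $(\gamma,\varepsilon)$ for all large $n$. The valuations read by the run satisfy $\varphi$, and by prefix-independence so does each of their suffixes. Since $\varphi$ has no negation, a suffix of the outcome satisfies $\varphi(\gamma,\varepsilon)$. By prefix-independence, so does the whole outcome.

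In both cases, the graph $\mathcal G$ is defined from supports alone. $\square$

A *probabilistic automaton* is an MDP with one initial state $\iota$ and a set of final states. A finite word of actions is accepted with the probability that playing it ends in a final state. It is undecidable whether the supremum of these probabilities is $1$ [16].

**Theorem 3.** *Sentences of type $\alpha\forall$ are undecidable. Even with prefix-independent bodies, so are sentences of type $\alpha\forall\exists$ and of each type obtained by inserting $\alpha$ into $\forall\exists\forall$.*

**Proof.** Given a probabilistic automaton, we build an MDP with one new action $\#$. A state consists of a state of the automaton, the last action played, and a clock bit. The initial state is $(\iota,\#,1)$, and $\#$ leads to it from everywhere. Any other action acts as in the automaton and, independently, sets the clock bit to $0$ with probability $1/2$. Otherwise it leaves the bit unchanged.

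Let $\mathit{Fin}$ be the set of states with a final first component, $\mathit{On}$ the set with clock bit $1$, and $T_\sigma$ the set with last action $\sigma$. Put
$$\mathit{blind}(\varepsilon)=\textstyle\bigvee_\sigma[T_\sigma\ge1-\varepsilon].$$

Consider first the sentence $\exists\alpha\forall\varepsilon.\ \Box\,\mathit{blind}(\varepsilon)\wedge\Diamond[\mathit{Fin}\ge1-\varepsilon]$. Its first conjunct holds for all $\varepsilon$ exactly when the strategy almost surely plays one fixed infinite word. Then $X_n(\mathit{Fin})$ is the acceptance probability of the factor read since the last $\#$, or since the start. So the sentence holds if and only if the automaton has value $1$.

For the other types, use the prefix-independent body
$$\psi(\varepsilon,\gamma,\varepsilon')=\Diamond\Box\,\mathit{blind}(\varepsilon')\ \wedge\ \Box\Diamond\big([\mathit{Fin}\ge1-\varepsilon]\wedge[\mathit{On}\ge\gamma]\big).$$
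Suppose that the value is $1$, and let $w_i$ be accepted with probability at least $1-1/i$. Play a concatenation of the words $w_i\#$ in which every index $i$ occurs infinitely often. After $w_i$, the set $\mathit{On}$ has mass $2^{-|w_i|}$. So the strongest of the four sentences, $\exists\alpha\forall\varepsilon\exists\gamma\forall\varepsilon'.\psi$, holds.

Conversely, assume the weakest, $\forall\varepsilon\exists\gamma\forall\varepsilon'\exists\alpha.\psi$. Given $\varepsilon$, take the corresponding $\gamma$. Choose $m$ with $2^{-m}<\gamma/2$, put $\varepsilon'=\min(\varepsilon,\gamma/2)/m$, and take the corresponding strategy. At some step $n$ we have $X_n(\mathit{Fin})\ge1-\varepsilon$ and $X_n(\mathit{On})\ge\gamma$, while the last $m$ actions spell a fixed word $v$ with probability at least $1-m\varepsilon'$.

If $v$ had no $\#$, then $X_n(\mathit{On})\le2^{-m}+m\varepsilon'<\gamma$. So $v=v'\#w$, where $w$ has no $\#$. The probability of playing $v$ and ending in $\mathit{Fin}$ is at least $1-2\varepsilon$, and it is at most the acceptance probability of $w$. Hence the value is $1$. This covers all four positions of $\alpha$.

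Finally, the first conjunct of $\psi$ involves only $\varepsilon'$, and the second does not involve it. So $\exists\alpha\forall\varepsilon\exists\gamma.\psi(\varepsilon,\gamma,\varepsilon)$ is equivalent to the strongest sentence above. It has type $\alpha\forall\exists$. $\square$

Together, Theorems 2 and 3 cover every type.

**Theorem 4.** *Fix a type, and consider the problem of deciding whether a given sentence of that type holds in a given finite MDP.*

1. *For arbitrary bodies, the problem is undecidable if the type has $\alpha\forall$ or $\forall\exists\forall$ as a subsequence. Otherwise it is in PSPACE.*
2. *For prefix-independent bodies, it is undecidable if the type has $\alpha\forall\exists$ or $\forall\exists\forall$ as a subsequence. Otherwise it is in PSPACE.*

*Each decidable case whose type contains $\forall$ is PSPACE-complete.*

**Proof.** Undecidability follows from Theorem 3 by adding unused variables. Suppose that the type avoids $\forall\exists\forall$, so that deleting $\alpha$ leaves a word of $\exists^*\forall^*\exists^*$. If no $\forall$ comes after $\alpha$, Theorem 2(1) applies. If some $\forall$ comes after $\alpha$ and the type avoids $\alpha\forall\exists$, then no $\exists$ comes after the universal block. For prefix-independent bodies, Theorem 2(2) then applies.

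For hardness, take the body $\Box\Diamond[T\ge1-\varepsilon]$. Depending on the position of $\alpha$, it expresses almost-sure or limit-sure weak synchronization, and both are PSPACE-hard [13]. $\square$

The bodies entered the decision procedures only through their Büchi automata. The same types are therefore decidable for monadic second-order bodies that are positive in the atoms, although the space bound does not carry over.

An *asymptotic objective* is a Boolean combination of conditions $\forall\varepsilon.\varphi(\varepsilon)$ on the outcome, where each $\varphi$ is a prefix-independent LTL body. Examples are strong and weak synchronization, $\liminf_n X_n(T)>0$, and $\limsup_n X_n(T)>0$. A strategy is *asymptotically blind* if the probability of its most likely action at step $n$ tends to $1$.

**Corollary 2.** *Given an MDP and an asymptotic objective, it is PSPACE-complete to decide whether some strategy satisfies it, and whether all strategies do. Both questions remain in PSPACE for asymptotically blind strategies.*

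**Proof.** The negation of $\forall\varepsilon.\varphi$ is $\exists\gamma.\bar\varphi$, where $\bar\varphi$ is obtained by dualizing the operators and replacing $[T\ge1-\varepsilon]$ with $[L\setminus T\ge\gamma]$. By monotonicity, the quantifiers can be pulled out of conjunctions and disjunctions and merged. The objective becomes $\exists\gamma\forall\varepsilon.\psi$ with $\psi$ prefix-independent, so Theorem 2(2) applies. Hardness is as in Theorem 4, and the universal question follows by negation.

If states record the last action, asymptotic blindness is itself the asymptotic objective $\forall\varepsilon.\Diamond\Box\,\mathit{blind}(\varepsilon)$. $\square$

Weak synchronization by blind strategies was stated to be decidable in [11], and was later shown undecidable by the same authors [12]. By Corollary 2, it becomes decidable when a vanishing fraction of the mass may deviate from the common action at each step.

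## 5 Threshold Objectives for Two-Player Games

We use the semantics of [10]. In each round, player 1 chooses an action and then player 2 chooses one. The two actions determine the distribution of the next state. Strategies may randomize and depend on the history of the play, and a pair of strategies determines an outcome $X_0X_1\cdots$. Player 1 *wins* an objective if one of his strategies satisfies it against every strategy of player 2.

For a family $\mathcal T$ of sets of states, let $\mathrm{Sync}(\mathcal T)$ be the asymptotic objective
$$\lim_{n\to\infty}\ \max_{T\in\mathcal T}X_n(T)=1 .$$
For the family of all singletons, this is strong synchronization.

**Theorem 5.** *Given a game and two families $\mathcal T_{\rm in},\mathcal T_{\rm out}$, it is undecidable whether player 1 wins $\mathrm{Sync}(\mathcal T_{\rm in})\Rightarrow\mathrm{Sync}(\mathcal T_{\rm out})$. This holds for games with deterministic transitions and an initial distribution that is uniform on three states.*

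**Proof.** We use the standard encoding of a Turing machine on blank input by tilings $f$ of $\mathbb N^2$ with a prescribed tile at the origin [7]. Successive rows describe successive configurations. Let an accepting configuration repeat forever, and give a rejecting configuration no successor.

If the machine rejects, there is no tiling. If it accepts, there are a tiling $f$ and a number $N$ with
$$f(x,y)=f(\min(x,N),\min(y,N))\quad\text{for all }x,y.\tag{3}$$
The accepting and the rejecting machines are recursively inseparable. It thus suffices to build a game that player 1 wins if the machine accepts, and that he wins only if a tiling exists.

An *input* is a pair of bits. A sequence of inputs drives a *position* $(x,y)$, initially $(0,0)$. A bit $1$ resets its coordinate to $0$, and a bit $0$ increments it.

The game has three disjoint components, each of mass $1/3$. In components 1 and 2, player 1 names a tile, player 2 names an input, and the next state records both. In component 3, player 1 has no choice and player 2 names two inputs, which drive two positions $p,p'$. The next state records these inputs, and which of the conditions
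$$p=(0,0),\qquad p'=p,\qquad p'=p+(1,0),\qquad p'=p+(0,1)$$
held at the start of the round. Finitely many states suffice. For each coordinate, store whether each of the two counters is zero, and whether the second minus the first is $0$, $1$ or neither.

The pair $(p,p')$ *allows* a pair of tiles $(t,t')$ if each of the four conditions that holds is matched by its constraint. In order, the constraints are that $t$ is the origin tile, that $t'=t$, that $t'$ fits to the right of $t$, and that $t'$ fits above $t$. The two families are as follows.

- For each pair of inputs $(i,i')$, the family $\mathcal T_{\rm in}$ contains the set of states that record $i$ in component 1, $i'$ in component 2, or $(i,i')$ in component 3.
- For each pair of tiles $(t,t')$, the family $\mathcal T_{\rm out}$ contains the set of states that record $t$ in component 1, $t'$ in component 2, or conditions allowing $(t,t')$ in component 3.

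*Sufficient condition.* Let $f$ be a tiling satisfying (3). In components 1 and 2, player 1 names $f(p)$, where $p$ is the current position of the play. Suppose that $\mathrm{Sync}(\mathcal T_{\rm in})$ holds. Then there is a fixed sequence of input pairs such that, with probability tending to $1$ as $n\to\infty$, the play agrees with it during the $N$ rounds before round $n$.

By (3), the last $N$ inputs determine $f(p)$. So there are tiles $t_n,t_n'$ such that, with probability tending to $1$ in each component, round $n$ has the following form: component 1 names $t_n$, component 2 names $t_n'$, and the positions in component 3 satisfy $(f(p),f(p'))=(t_n,t_n')$. Since $f$ is a tiling, $(p,p')$ allows this pair. Hence $\mathrm{Sync}(\mathcal T_{\rm out})$ holds.

*Necessary condition.* Fix a winning strategy. For an input word $v$, let $g_1(v)$ and $g_2(v)$ be the most likely next tiles in components 1 and 2 when player 2 plays $v$ there, with ties broken in a fixed way. Call a pair $(v,v')$ of words of equal length *good* if the positions they reach allow $(g_1(v),g_2(v'))$.

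Given two infinite input words, player 2 can play the first in component 1, the second in component 2, and both in component 3. Then $\mathrm{Sync}(\mathcal T_{\rm in})$ holds, and therefore $\mathrm{Sync}(\mathcal T_{\rm out})$ holds. So all but finitely many pairs of prefixes are good. It follows that some pair $(v_1,v_2)$ has only good extensions. Otherwise we could build two infinite words with infinitely many pairs of prefixes that are not good.

Fix $m$. For $0\le x,y<m$, choose a word $w_{x,y}$ of length $m$ that leads from every position to $(x,y)$, and put $f_k(x,y)=g_k(v_kw_{x,y})$ for $k=1,2$. All pairs $(v_1w_{x,y},v_2w_{x',y'})$ are good. Hence $f_1=f_2$, and this function tiles the $m\times m$ square with the prescribed origin tile. Since $m$ is arbitrary, König's lemma gives a tiling of $\mathbb N^2$. $\square$

Theorem 4 settles, for MDPs, all sentences whose threshold quantifiers precede the temporal body, and Theorem 5 shows that the resulting Boolean class does not stay decidable in games. We have not treated threshold quantifiers nested under temporal operators, nor games in which synchronizing objectives are combined without negation.
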